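\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bV}{\mathbf V}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\abs}{abs}

\begin{document}
\title[Tails of outliers]{Cram\'er-type tail asymptotics for outlier eigenvalues and eigenvectors of generalized Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
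Let $W$ be an $N\times N$ symmetric matrix with independent centered entries and a bounded variance profile. Let $P$ be a deterministic symmetric matrix of any rank with entries $O(\theta/N)$, where $\sqrt N\le\theta=O(N)$. We assume that the means of the top $k$ eigenvalues of $W+P$ are separated by gaps of order $\theta$ from each other, from the next one and from $\E\|W\|$. Consider a linear combination of these eigenvalues and of rescaled projections of their eigenvectors on delocalized directions. If its variance is bounded below, its standardization $Z$ satisfies
\[
\log\frac{\PP(Z>x)}{1-\Phi(x)}=O\Big(\frac{1+x^3}{\theta}\Big).
\]
For bounded entries this holds for $0\le x\le c\theta$, which is the scale of large deviations. It holds for $x\le c\sqrt\theta$ if the entries are sub-Gaussian, and in a smaller polynomial range if their tails are stretched exponential. In each case we obtain a Berry--Esseen bound of order $1/\theta$. A Gaussian example shows that this rate, the cubic error, and the resulting zone $x=o(\theta^{1/3})$ of Gaussian tails are optimal.
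\end{abstract}

\keywords{generalized Wigner matrix, outliers, moderate deviations, Berry--Esseen bound}
\maketitle
\tableofcontents

\section{Introduction}
A random symmetric matrix with independent centered entries has norm of order $\sqrt N$. A sufficiently strong deterministic perturbation pushes a few eigenvalues beyond this bulk. These outliers and their eigenvectors are what spectral methods use to detect and estimate a signal. To calibrate such a method at a small significance level, one needs their tail probabilities with a small \emph{relative} error.

The study of their typical fluctuations goes back to F\"uredi and Koml\'os \cite{FuK}. The threshold at which outliers appear was found in \cite{BBP} for covariance matrices. For deformed Wigner matrices, their locations and limit laws were obtained in \cite{CDF,BGN,KY13,KY14}, among other works. Random graphs are treated in \cite{EKYY,CCH}, and inhomogeneous noise in \cite{FFHL,GLZ,GHLZ}. The work closest to ours is that of Bhattacharya, Chakrabarty and Hazra \cite{BCH}. They consider a bounded variance profile and a finite-rank perturbation of strength $\theta$, with $\sqrt N(\log N)^\xi\preceq\theta\preceq N$. They prove a joint central limit theorem for the outliers, and central limit theorems for linear functionals of the eigenvectors, without rates of convergence.

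Finer results of two kinds are known in related models. Edgeworth corrections, which control absolute errors, were derived for spiked covariance matrices in \cite{YJ,WHB} and for single eigenvector entries in \cite{XZ}. Large deviation principles, such as those of \cite{Ma,LZ}, give the leading order of the logarithm of the probability that the top eigenvalue moves by an amount comparable to its size. We are not aware of an earlier estimate for outliers that connects the two scales.

In this paper we prove such an estimate. It has the form of Cram\'er's theorem for a sum of $n$ independent variables, with $\theta$ in the role of $\sqrt n$.

\subsection*{Main contributions:}
We assume throughout that the entries of the perturbation are $O(\theta/N)$, and that a fixed number of outliers are separated by gaps of order $\theta$.
\begin{itemize}
\item Relative error of the Gaussian approximation (Theorem~\ref{th:main}). For linear statistics of the outliers and their eigenvectors with non-degenerate variance, the logarithm of the ratio of the tail to the Gaussian tail is $O((1+x^3)/\theta)$. The range is $x\le c\theta$ for bounded entries, and a power of $\theta$ under the moment condition of \cite{BCH}. This gives a Berry--Esseen bound and moderate deviation asymptotics (Corollary~\ref{cor:main}).
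\item A wider model (Theorem~\ref{th:var} and Remarks~\ref{rem:bch}--\ref{rem:ex}). The perturbation may have any rank, the variances need no limiting profile, and $\theta$ may be of order $\sqrt N$. The joint central limit theorem of \cite[Theorem 2.1]{BCH} is a special case.
\item Optimality (Theorem~\ref{th:sharp}). For every $\theta\in[\sqrt N,N]$, the error $x^3/\theta$ is attained by a model with Gaussian entries.
\end{itemize}

The proof starts from a resampling formula for covariances, a variant of the one in \cite{Ch08}. Its remainder is handled by the monotonicity and symmetrization device of Shao and Zhang \cite{SZ}. That concentration of a Stein kernel yields Cram\'er-type bounds is known from \cite{CFS,Zh,FK}, and that small second derivatives yield normal approximation is the idea of \cite{Ch09}. Our main task is to show that the kernel of an outlier concentrates on the scale $1/\theta$, even on events so rare that the eigenvectors may localize. A Riccati equation then converts this into a tail estimate without logarithmic loss.

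\medskip
\paragraph{\bf Outline:} Section~\ref{sec:setup} contains the model and the results. Section~\ref{sec:main} deduces the main theorem from a Stein-type inequality. Section~\ref{sec:tech} gives estimates for the eigenvectors, which are used in Section~\ref{sec:stein} to prove that inequality. The variance and the example are treated in Section~\ref{sec:var}, and the Riccati argument in Section~\ref{sec:riccati}. Two technical lemmas are proved in Appendix~\ref{app}.

\section{The Setup and the Main Results}\label{sec:setup}

\paragraph{\bf Setup and Assumptions:}
Fix an integer $k\ge1$ and constants $K\ge1$ and $\tau\in(0,1)$. Let
\[
A=W+P,
\]
where $P$ is a deterministic real symmetric $N\times N$ matrix. The matrix $W$ is real symmetric, and its entries $X_\nu=W(j,l)$, indexed by $\nu=(j,l)$ with $j\le l$, are independent and centered. We write $s_\nu=s_{jl}=\E X_\nu^2$. The laws of the entries may depend on $N$ and $\nu$, and may be discrete or degenerate. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_N$.

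\begin{assumption}[{\bf Size of the perturbation}]\label{as:P}
There is $\theta=\theta_N$ such that $\sqrt N\le\theta\le KN$ and $|P(j,l)|\le K\theta/N$ for all $j,l$.
\end{assumption}

\begin{assumption}[{\bf Tails of the entries}]\label{as:X}
One of the following holds.
\begin{itemize}
\item[(a)] $|X_\nu|\le K$ for all $\nu$. In this case put $Q=\theta^2$.
\item[(b)] For a fixed $B\ge1/2$, $\E|X_\nu|^m\le(Km^B)^m$ for all $\nu$ and $m\ge1$. In this case put $Q=\theta^{1/(2B)}$.
\end{itemize}
\end{assumption}

\begin{assumption}[{\bf Separation of the outliers}]\label{as:gap}
We have $\E\lambda_k(A)\ge\E\|W\|+\tau\theta$, and $\E\lambda_i(A)-\E\lambda_{i+1}(A)\ge\tau\theta$ for $1\le i\le k$.
\end{assumption}

Let $v_i$ be a unit eigenvector for $\lambda_i(A)$. To fix its sign, choose a deterministic unit vector $u_i$ with $\E(u_i'v_i)^2\ge\tau$, and require $u_i'v_i\ge0$. Any remaining ambiguity is resolved measurably.

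Such a $u_i$ exists, after decreasing $\tau$ if necessary. Indeed, let $\Pi_0$ be the spectral projection of $P$ for $[\tau\theta/2,\infty)$. The Frobenius norm of $P$ is at most $K\theta$, so $\Pi_0$ has rank at most $4K^2/\tau^2$. For unit vectors $v$,
\begin{equation}\label{eq:proj}
v'Av-\|W\|\le v'Pv\le K\theta\,|\Pi_0v|^2+\tau\theta/2 .
\end{equation}
Hence $\E|\Pi_0v_i|^2\ge\tau/(2K)$, and some eigenvector of $P$ can serve as $u_i$.

We study the statistics
\begin{equation}\label{eq:F}
F=\sum_{i=1}^k\big(a_i\lambda_i(A)+\theta\,g_i'v_i\big),\qquad |a_i|\le K,\quad\|g_i\|_\infty\le K/\sqrt N,
\end{equation}
with deterministic $a_i\in\mathbb R$ and $g_i\in\mathbb R^N$. Put $\sigma^2=\Var F$ and $Z=(F-\E F)/\sigma$.

\medskip
\paragraph{\bf Notation:} We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $v'$ for the transpose and $\abs(v)$ for the entrywise modulus. The standard normal distribution function is $\Phi$. The symmetric matrix $H_\nu$ has ones at $(j,l)$ and $(l,j)$ and zeros elsewhere. Positive constants $c,C$ depend only on $k,K,B,\tau$ and may change from line to line. All statements are for $N\ge C$.

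\subsection{Main Results.}
\begin{theorem}[{\bf Cram\'er-type theorem for outliers}]\label{th:main}
Suppose that Assumptions \ref{as:P}--\ref{as:gap} hold and $\sigma^2\ge\tau$. Then
\[
\left|\log\frac{\PP(\pm Z>x)}{1-\Phi(x)}\right|\le C\,\frac{1+x^3}{\theta}\qquad\text{for }0\le x\le c\sqrt Q .
\]
The range is thus $x\le c\theta$ in case (a), and $x\le c\theta^{1/(4B)}$ in case (b).
\end{theorem}

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{th:main}:
\begin{itemize}
\item[(a)] $\sup_x|\PP(Z\le x)-\Phi(x)|\le C/\theta$.
\item[(b)] If the entries are bounded or $B\le3/4$, in particular if they are sub-Gaussian, then
\[
\PP(\pm Z>x)=(1-\Phi(x))\Big(1+O\Big(\frac{1+x^3}\theta\Big)\Big),\qquad0\le x\le c\theta^{1/3}.
\]
\item[(c)] If $x_N\to\infty$ and $x_N=o(\sqrt Q)$, then $x_N^{-2}\log\PP(\pm Z>x_N)\to-1/2$.
\end{itemize}
\end{corollary}

The next result allows one to check the condition on $\sigma^2$.

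\begin{theorem}[{\bf The variance}]\label{th:var}
Suppose that Assumptions \ref{as:P}--\ref{as:gap} hold.
\begin{itemize}
\item[(a)] Let $\theta\ge C\sqrt N$. Let $(v_m^0)$ be an orthonormal eigenbasis of $P$, with $u_i'v_i^0\ge0$ for $i\le k$, and put
\[
r_i^0=a_iv_i^0+\theta\sum_{m\ne i}\frac{g_i'v_m^0}{\lambda_i(P)-\lambda_m(P)}\,v_m^0 .
\]
Then $\sigma^2=\Var\big(\sum_i(r_i^0)'Wv_i^0\big)+O(\sqrt N/\theta)$.
\item[(b)] If $s_{jl}\ge\tau$ for all $j\ne l$, all $g_i=0$ and $\sum_ia_i^2=1$, then $\sigma^2\ge c$.
\end{itemize}
\end{theorem}

Finally, the error term cannot be improved in general.

\begin{theorem}[{\bf Optimality}]\label{th:sharp}
Fix a sufficiently small $\varepsilon>0$, and let $\sqrt N\le\theta\le N$. Let $P(j,l)=\theta/N$ for all $j,l$, and let the entries be Gaussian with $s_{jl}=\varepsilon^2(1+\one\{j,l\le N/2\})$. Then Theorem~\ref{th:main} applies to $F=\lambda_1(A)$, and
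\[
\log\frac{\PP(Z>x)}{1-\Phi(x)}\ge\frac{cx^3-C(1+x)}{\theta},\qquad0\le x\le c\sqrt\theta,
\]
with constants depending on $\varepsilon$.
\end{theorem}

A large fixed $x$ shows that the rate in Corollary~\ref{cor:main}(a) is attained. At $x=\theta^{1/3}$, the ratio of the tails stays away from $1$.

\begin{remark}[The finite-rank model]\label{rem:bch}
In \cite{BCH}, $s_{jl}=f(j/N,l/N)$ and $P=\theta\sum_{i\le k}\alpha_ie_ie_i'$, where $\alpha_1>\dots>\alpha_k>0$ and $e_i(j)=h_i(j/N)/\sqrt N$. The $h_i$ are orthonormal; we take $f$ symmetric, and $f,h_i$ bounded and Riemann integrable. The moment condition there is a case of Assumption~\ref{as:X}(b). Since $\E\|W\|=O(\sqrt N)$, Weyl's inequality gives Assumption~\ref{as:gap} as soon as $\theta/\sqrt N\to\infty$, and we may take $u_i=e_i/|e_i|$.

Let $g_i(j)=\hat g_i(j/N)/\sqrt N$ with $\hat g_i$ Riemann integrable. Theorem~\ref{th:var}(a) gives
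\[
\sigma^2\to\frac12\iint\Big(\sum_i\big[\hat r_i(x)h_i(y)+h_i(x)\hat r_i(y)\big]\Big)^2f(x,y)\,dx\,dy,
\]
where
\[
\hat r_i=a_ih_i+\frac1{\alpha_i}\Big(\hat g_i-\sum_{m\le k}\langle\hat g_i,h_m\rangle h_m\Big)+\sum_{m\le k,\,m\ne i}\frac{\langle\hat g_i,h_m\rangle}{\alpha_i-\alpha_m}h_m .
\]
If the limit is positive, Theorem~\ref{th:main} applies. Otherwise $F-\E F\to0$ in $L^2$. With $\hat g_i=0$, the Cram\'er--Wold device therefore recovers the joint central limit theorem of \cite[Theorem 2.1]{BCH}.

The statistics \eqref{eq:F} also include $\theta e_j'v_i$ for $j\ne i$, and the eigenvector process tested against a function. For $\theta e_j'v_i$, our limiting variance is $\alpha_j/2$ times the constant printed in \cite[Theorem 2.3(b)]{BCH}. The overlap $e_i'v_i$ fluctuates on a smaller scale and is not covered.
\end{remark}

\begin{remark}[Further examples]\label{rem:ex}
Take a Wigner matrix with unit off-diagonal variances, $\theta=\sqrt N$, and $P$ as above with $\alpha_k>1$. Then $\lambda_i(A)/\sqrt N\to\alpha_i+\alpha_i^{-1}$ for $i\le k$, while $\lambda_{k+1}(A)/\sqrt N$ and $\|W\|/\sqrt N$ tend to $2$; see \cite{KY13}. So our results apply to distinct delocalized spikes at any fixed distance above the threshold.

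Dense inhomogeneous random graphs with separated top eigenvalues fall under case (a), with $\theta=N$ and no condition on the rank of the mean. For the largest eigenvalue of $G(N,p)$ with fixed $p\in(0,1)$, we have $\sigma^2\to2p(1-p)$, and Theorem~\ref{th:main} holds for $x\le cN$. The order of this range is optimal, since $0\le\lambda_1\le N$. We do not claim that the exponent $1/(4B)$ in case (b) is optimal.
\end{remark}

\section{Tail Estimates -- Proof of the Main Theorem}\label{sec:main}
A standard normal variable satisfies $\E[Z(Z-x)_+]=\PP(Z>x)$ for every $x$. Our key estimate says that $F$ satisfies this identity with a small relative error.

\begin{proposition}[{\bf Stein-type inequality}]\label{pr:stein}
Under Assumptions \ref{as:P}--\ref{as:gap}, for all $y\in\mathbb R$ and $1\le p\le cQ$,
\[
\big|\Cov\big(F,(F-y)_+\big)-\sigma^2\,\PP(F>y)\big|\le\frac{C\sqrt p}{\theta}\big(\PP(F>y)+e^{-p}\big).
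\]
\end{proposition}

The following lemma does not involve matrices. It is proved in Section~\ref{sec:riccati}.

\begin{lemma}[{\bf From the inequality to tails}]\label{le:tail}
Let $\E Z=0$ and $\E Z^2=1$. Let $\epsilon\le1/C_0$ and $C_0\log(1/\epsilon)\le p_0\le\epsilon^{-2}/C_0$, where $C_0$ is a large absolute constant. Put $T(x)=\PP(Z>x)$ and $U(x)=\E[Z(Z-x)_+]$. Suppose that
\begin{equation}\label{eq:hyp}
|U(x)-T(x)|\le\epsilon\sqrt p\,\big(T(x)+e^{-p}\big),\qquad x\ge0,\quad1\le p\le p_0,
\end{equation}
and that the same holds for $-Z$. Then on $[0,\sqrt{p_0}/4]$ we have $U>0$, $-U'/U\ge x/2$ almost everywhere, and $T=(1+\eta)U$ with $|\eta(x)|\le\min\{1/2,C\epsilon(1+x)\}$. Moreover, on this interval,
\begin{equation}\label{eq:ratio}
\log\frac{T(x)}{1-\Phi(x)}=-\int_0^xy\,\eta(y)\,dy+O\big(\epsilon(1+x)\big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main} and Corollary~\ref{cor:main}]
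Take $y=\E F+\sigma x$ in Proposition~\ref{pr:stein} and divide by $\sigma^2$. This gives \eqref{eq:hyp} with $\epsilon=C/\theta$ and $p_0=cQ$. The same applies to $-F$, which also has the form \eqref{eq:F}. Since $N^c\le Q\le\theta^2$, the conditions on $p_0$ hold for small $c$. The theorem follows from \eqref{eq:ratio}.

Parts (b) and (c) of the corollary are immediate. For $0\le x\le\log N$, each tail differs from $1-\Phi(x)$ by at most $C(1+x^3)(1-\Phi(x))/\theta\le C/\theta$. For larger $x$, all these tails are at most $1/\theta$ by monotonicity. This proves (a).
\end{proof}

\section{Technical Estimates for the Eigenvectors}\label{sec:tech}
We use Lata\l a's bound \cite{La}: a symmetric matrix with independent centered entries of bounded fourth moments has expected norm $O(\sqrt N)$. An event is called \emph{likely} if its complement has probability at most $e^{-cQ}$.

\subsection{Truncation and resampling}
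Put $M=K$ in case (a) and $M=\sqrt\theta$ in case (b). In both cases
\begin{equation}\label{eq:M}
M^2\le C\theta,\qquad M^2Q\le C\theta^2 .
\end{equation}
In case (b) we have $\E\exp(c|X_\nu|^{1/B})\le C$ and $M^{1/B}=Q$. Replace $X_\nu$ by $X_\nu\one\{|X_\nu|\le M/2\}$ and move its mean into $P$. On a likely event, $A$ is unchanged. By H\"older's inequality, $F$ changes by at most $e^{-cQ}$ in $L^2$. The same bound holds for the changes in $P$, in $s_\nu$, and in the expectations appearing in Section~\ref{sec:setup}.

The assumptions thus persist with $2K$ and $\tau/2$, and these errors affect neither Proposition~\ref{pr:stein} nor Theorem~\ref{th:var}. In proving those two results we therefore \emph{assume that $|X_\nu|\le M$}.

We identify the array $X=(X_\nu)$ with $W$. Fix $t\in[0,1]$; all estimates will be uniform in $t$. Independently for each $\nu$, let $Y_\nu$ equal $X_\nu$ with probability $t$, and an independent copy of $X_\nu$ otherwise. Then $Y$ has the law of $X$, and the pairs $(X_\nu,Y_\nu)$ are independent. A tilde denotes a quantity computed from $Y$ instead of $X$.

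For a function $G$ of the pairs, let $G^\nu$ be its value after the pair $\nu$ is resampled, and put
\[
\cE(G)=\sum_\nu\E\big[(G-G^\nu)_+^2\,\big|\,X,Y\big].
\]
Define symmetric weights $\omega_{jl}=\omega_\nu=1+|X_\nu|+|Y_\nu|$, and let $\rho_j=\sum_l\omega_{jl}^4$. The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}[{\bf Local concentration}]\label{le:conc}
If the event $\{\cE(G)\le\ell^2\}$ is likely for some $\ell>0$, then
\[
\PP\big(G\ge\Med G+5\ell\sqrt p\big)\le e^{-p},\qquad1\le p\le cQ .
\]
\end{lemma}

\begin{lemma}[{\bf A likely event}]\label{le:good}
There is a likely event $\Omega_0$ on which $\lambda_1,\dots,\lambda_{k+1}$ and $\|W\|$, computed from either $X$ or $Y$, are within $\tau\theta/10$ of their means, and
\begin{equation}\label{eq:rows}
\max_j\sum_l\omega_{jl}^2\le CN,\qquad\max_j\rho_j\le C\theta^2,\qquad\sum_j\rho_j\le CN^2 .
\end{equation}
\end{lemma}

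\subsection{Changing one entry}
Call $A$ \emph{regular} if each of $\lambda_1,\dots,\lambda_k$ is at distance more than $\tau\theta/2$ from all other eigenvalues. For regular $A$, let $R_i=\sum_{m\ne i}v_mv_m'/(\lambda_i-\lambda_m)$. Otherwise let $R_i=0$. Put
\[
r_i=a_iv_i+\theta R_ig_i,\qquad V=[v_1,\dots,v_k,r_1,\dots,r_k],\qquad\bV=[V,\tilde V].
\]
Let $b_j$ be the norm of the $j$th row of the $N\times4k$ matrix $\bV$. We always have $\sum_jb_j^2\le C$.

Near a regular matrix, choose the signs of the $v_i$ continuously. The derivatives in a symmetric direction $H$ are $\partial_H\lambda_i=v_i'Hv_i$ and $\partial_Hv_i=R_iHv_i$. Differentiating $R_i(\lambda_i-A)=I-v_iv_i'$ and $R_iv_i=0$ gives
\[
\partial_HR_i=R_iHR_i-R_i^2Hv_iv_i'-v_iv_i'HR_i^2-(v_i'Hv_i)R_i^2 .
\]
Thus every term of $\partial_Hr_i$ is a linear function of $Hv_i$ or of $Hr_i$, and
\begin{equation}\label{eq:der}
\partial_HF=\sum_ir_i'Hv_i,\qquad\partial_HV=\theta^{-1}\mathcal M(HV).
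\end{equation}
Here $\mathcal M$ is a linear operator built from products of $\theta R_i$, $v_i$ and $g_i$. It satisfies $\|\mathcal M\|\le C$ and $\|\partial_H\mathcal M\|\le C\|H\|/\theta$.

On $\Omega_0$, the matrices $A+\delta H_\nu$ with $|\delta|\le2M$ are regular, since $M=o(\theta)$. By \eqref{eq:der} and Gronwall's inequality, $|H_\nu V|\le C(b_j+b_l)$ along this segment. Write $V_\delta$ and $F_\delta$ for the values at $A+\delta H_\nu$. Differentiating \eqref{eq:der} once more gives
\begin{align}
|V_\delta-V|&\le C|\delta|(b_j+b_l)/\theta,\label{eq:P1}\\
\big|V_\delta-V-\delta\theta^{-1}\mathcal M(H_\nu V)\big|&\le C\delta^2(b_j+b_l)/\theta^2,\label{eq:P2}\\
\big|F_\delta-F-\delta\,\partial_{H_\nu}F\big|&\le C\delta^2(b_j^2+b_l^2)/\theta.\label{eq:P3}
\end{align}
The same holds for $Y$. Let $\Omega_1$ be the part of $\Omega_0$ on which $u_i'v_i$ and $u_i'\tilde v_i$ are at least $\sqrt\tau/2$ for all $i\le k$. On $\Omega_1$, the continuous choice of signs agrees with our convention. Put
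\[
\Lambda=1+\max_j\sum_l\omega_{jl}^2b_l^2 .
\]
We call a function $\phi$ of $\bV$ \emph{smooth} if it and its first two derivatives are bounded by $C$ on a ball containing all values of $\bV$.

\begin{lemma}\label{le:energy}
If $\phi$ is smooth, or convex and $1$-Lipschitz, then $\cE(\phi(\bV))\le C\Lambda/\theta^2$ on $\Omega_1$. Moreover, $\Omega_1$ is likely.
\end{lemma}

\begin{proof}
Let $\mathbf h$ be the gradient, or a subgradient, of $\phi$ at $\bV$. Then
\[
\phi(\bV)-\phi(\bV^\nu)\le\langle\mathbf h,\bV-\bV^\nu\rangle+C|\bV-\bV^\nu|^2 .
\]
Apply the adjoints of $\mathcal M$ and $\tilde{\mathcal M}$ to the two halves of $\mathbf h$, and let $h_j$ be the row norms of the result. They do not depend on $\nu$, and $\sum_jh_j^2\le C$. If resampling changes $X_\nu$ and $Y_\nu$ by at most $\delta$, then \eqref{eq:P1} and \eqref{eq:P2} give
\[
\phi(\bV)-\phi(\bV^\nu)\le\frac{C\delta}\theta(h_jb_l+h_lb_j)+\frac{C\delta^2}{\theta^2}(b_j+b_l).
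\]
The conditional moments of $\delta$ of orders $2$ and $4$ are at most $C\omega_\nu^2$ and $C\omega_\nu^4$. By \eqref{eq:rows},
\[
\cE(\phi(\bV))\le\frac C{\theta^2}\sum_jh_j^2\sum_l\omega_{jl}^2b_l^2+\frac C{\theta^4}\sum_jb_j^2\rho_j\le\frac{C\Lambda}{\theta^2}.
\]

The functions $\pm(u_i'v_i)^2$ do not depend on the signs, so for them this bound holds on all of $\Omega_0$. Since $\Lambda\le CM^2$, Lemma~\ref{le:conc} shows that $(u_i'v_i)^2$ is within $CM\sqrt p/\theta$ of its median with probability at least $1-2e^{-p}$. The median is therefore at least $\tau-o(1)$. Now take $p=cQ$ with $c$ small and use \eqref{eq:M}.
\end{proof}

\subsection{Delocalization on rare events}
On a rare event, an eigenvector may have large coordinates. The next lemma bounds the $\ell^2$ norm of its localized part.

\begin{lemma}\label{le:deloc}
There are a constant $C_1$ and a deterministic matrix $\bV_0$, with row norms at most $C/\sqrt N$, such that the following holds. Let $\mathcal K$ be the convex set of matrices $\bV_0+\bV_1$ whose rows satisfy $\sum_j|\bV_1(j)|^4\le C_1N/\theta^4$, and let $d$ be the distance from $\bV$ to $\mathcal K$. Then
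\begin{equation}\label{eq:d}
\PP\big(d>C\sqrt p/\theta\big)\le e^{-p},\qquad1\le p\le cQ .
\end{equation}
Moreover, the event $\Omega=\Omega_1\cap\{d\le1/M\}$ is likely, and $\Lambda\le C$ on $\Omega$.
\end{lemma}

\begin{proof}
We first show that $\PP(d=0)>1/2$. In Steps 1 and 2 we work on $\Omega_1\cap\{\|W\|\le C\sqrt N\}$, which has probability at least $0.99$.

\textbf{Step 1: Removing a row.} Let $W^{(j)}$ be $W$ with row and column $j$ set to zero. Let $W_j$ be the $j$th column of $W$ with its $j$th entry set to zero. Put $z_0=\E\|W\|+0.8\tau\theta$, $z_1=\E\|W\|+0.1\tau\theta$, and
\[
\zeta_j=\one\{\|W^{(j)}\|\le z_1\}\sum_{n\ge0}z_0^{-n-1}\Big(\big|P(W^{(j)})^nW_j\big|+\theta\sum_i\big|g_i'(W^{(j)})^nW_j\big|\Big).
\]
For a deterministic matrix $D$ we have $\E|DW_j|^4\le C|D|^4$. Since $W_j$ is independent of $W^{(j)}$, $|P|\le K\theta$ and $z_1/z_0\le1-c$, it follows that $\E\zeta_j^4\le C$.

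Suppose that $(z-A)w=\theta g$, where $z_0\le|z|\le C\theta$, $|w|\le C$ and $g\in\{0,g_1,\dots,g_k\}$. Then $(z-W)w=\psi$, where $\psi=Pw+\theta g$ satisfies $\|\psi\|_\infty\le C\theta/\sqrt N$. With $\mathcal G=(z-W)^{-1}$, the Schur complement formula gives
\[
w(j)=\mathcal G_{jj}\big(\psi(j)+W_j'(z-W^{(j)})^{-1}\psi\big)=\mathcal G_{jj}\big(\psi(j)+O(\zeta_j)\big).
\]
Also $|z\mathcal G_{jj}-1|\le\|W\mathcal G\|\le C\sqrt N/\theta$. Hence
\begin{equation}\label{eq:Ww}
|(Ww)(j)|=|zw(j)-\psi(j)|\le C(1+\zeta_j).
\end{equation}
This applies to $w=v_i$. It also applies to $w(z)=\theta(z-A)^{-1}g_i$ on the circle $|z-\lambda_i|=\tau\theta/10$. The average of $w(z)$ over this circle is $w_i:=\theta R_ig_i$, so \eqref{eq:Ww} holds for $w_i$ too.

\textbf{Step 2: The typical position.} We have
\begin{equation}\label{eq:eig}
\lambda_iv_i=Pv_i+Wv_i,\qquad\lambda_iw_i=Pw_i+Ww_i+\theta\big(g_i-(v_i'g_i)v_i\big),
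\end{equation}
and the rows of $P$ have norm at most $K\theta/\sqrt N$. Let $C_2$ be a large constant. If $\theta\le C_2\sqrt N$, put $V^0=0$. Then \eqref{eq:Ww} and \eqref{eq:eig} give
\begin{equation}\label{eq:row}
|V(j)-V^0(j)|\le C(1+\zeta_j)/\theta .
\end{equation}

If $\theta>C_2\sqrt N$, let $V^0$ be the value of $V$ at $W=0$. Equation \eqref{eq:eig} at $W=0$ shows that its rows have norm at most $C/\sqrt N$. On $\Omega_1$,
\begin{equation}\label{eq:l2}
|V-V^0|\le C\|W\|/\theta .
\end{equation}
For $\|W\|\le c\theta$ this follows by integrating \eqref{eq:der} from $A$ to $P$, since regularity and the signs persist along the segment. For larger $\|W\|$ it is trivial. Subtract from \eqref{eq:eig} its version at $W=0$. Using \eqref{eq:Ww}, \eqref{eq:l2} and $|\lambda_i-\lambda_i(P)|\le C\sqrt N$, we again obtain \eqref{eq:row}, first for $v_i$ and then for $w_i$.

The same holds for $Y$. With $\bV_0=[V^0,V^0]$ and $C_1$ large, Markov's inequality for $\sum_j\zeta_j^4$ gives $\PP(d=0)>1/2$.

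\textbf{Step 3: Concentration of the distance.} By \eqref{eq:rows} and the Cauchy--Schwarz inequality, every element of $\mathcal K$ satisfies, on $\Omega_1$,
\[
\sum_l\omega_{jl}^2\,|\bV_0(l)+\bV_1(l)|^2\le C+C\sqrt{\rho_jN}/\theta^2\le C .
\]
Hence $\Lambda\le C(1+M^2d^2)$ there.

Let $G=\min\{d,1/M\}$, which has median $0$. On $\Omega_1$, resampling one pair changes $d$ by at most $CM/\theta\le C/M$. So $\cE(G)=0$ unless $d\le C/M$. If $d\le C/M$, then $\Lambda\le C$, and Lemma~\ref{le:energy} gives $\cE(G)\le\cE(d)\le C/\theta^2$. By Lemma~\ref{le:conc}, $\PP(G\ge C\sqrt p/\theta)\le e^{-p}$. By \eqref{eq:M}, $C\sqrt p/\theta<1/M$ for $p\le cQ$. All the claims follow.
\end{proof}

Lemmas \ref{le:conc}, \ref{le:energy} and \ref{le:deloc}, applied to $\pm\phi$, show that for smooth $\phi$,
\begin{equation}\label{eq:smooth}
\PP\big(|\phi(\bV)-\Med\phi(\bV)|>C\sqrt p/\theta\big)\le2e^{-p},\qquad1\le p\le cQ .
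\end{equation}

\section{The Stein Kernel: Proof of Proposition \ref{pr:stein}}\label{sec:stein}

\noindent\textbf{Step 1: A covariance formula.}
Let $\hat X$ be a copy of $X$ independent of $(X,Y)$, and let $\hat\E$ denote expectation over $\hat X$. Write $Y^{\nu\to x}$ for $Y$ with its entry $\nu$ replaced by $x$. Put
\[
\Delta_\nu G=G(X)-G(X^{\nu\to\hat X_\nu}),\qquad D_\nu=F(Y^{\nu\to X_\nu})-F(Y^{\nu\to\hat X_\nu}).
\]
For bounded $G$, the derivative of $\E[G(X)F(Y)]$ in $t$ is $\sum_\nu\E[G(X)D_\nu]$. The variable $D_\nu$ does not involve $Y_\nu$, and it changes sign when $X_\nu$ and $\hat X_\nu$ are exchanged. Therefore
\begin{equation}\label{eq:cov}
\Cov(F,G)=\frac12\int_0^1\sum_\nu\E[\Delta_\nu G\;D_\nu]\,dt .
\end{equation}
Define
\[
\gamma_\nu=\sum_ir_i'H_\nu v_i,\qquad\gamma_\nu^*=\sum_i\abs(r_i)'H_\nu\abs(v_i),\qquad\delta_\nu=X_\nu-\hat X_\nu,
\]
and $D_\nu^*=\max\{|D_\nu|,\,|\delta_\nu|\gamma_\nu^*(Y^{\nu\to0})\}$. This majorant of $|D_\nu|$ does not involve $Y_\nu$ and is invariant under the exchange. Put
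\[
\Gamma_t=\frac12\sum_\nu\hat\E[\Delta_\nu F\;D_\nu],\qquad\Gamma_t^*=\sum_\nu\hat\E[\Delta_\nu F\;D_\nu^*].
\]
By \eqref{eq:cov}, $\int_0^1\E\Gamma_t\,dt=\sigma^2$. Let $G=(F-y)_+$ and $J=\one\{F>y\}$. Convexity gives
\[
0\le J\,\Delta_\nu F-\Delta_\nu G\le\Delta_\nu J\,\Delta_\nu F,
\]
and the exchange gives $\E[\Delta_\nu J\,\Delta_\nu F\,D_\nu^*]=2\E[J\,\Delta_\nu F\,D_\nu^*]$. Inserting these in \eqref{eq:cov}, we obtain
\begin{equation}\label{eq:red}
\big|\Cov(F,(F-y)_+)-\sigma^2\PP(F>y)\big|\le\int_0^1\E[\Xi_tJ]\,dt,\qquad\Xi_t=|\Gamma_t-\E\Gamma_t|+|\Gamma_t^*| .
\end{equation}

Fix $1\le p\le cQ$. In Steps 2 and 3 we work on $\Omega\cap\{d\le C\sqrt p/\theta\}$. There we write $\bV=\bV_0+\bV_1+\bV_2$, with $\bV_0+\bV_1\in\mathcal K$ and $|\bV_2|=d$.

\medskip
\noindent\textbf{Step 2: Linearization.}
By \eqref{eq:P1} and \eqref{eq:P3}, each of
\[
\Delta_\nu F-\delta_\nu\gamma_\nu,\qquad D_\nu-\delta_\nu\tilde\gamma_\nu,\qquad D_\nu^*-|\delta_\nu|\tilde\gamma_\nu^*
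\]
has modulus at most $C(\omega_\nu+|\hat X_\nu|)^2(b_j^2+b_l^2)/\theta$. Also $\gamma_\nu$, $\tilde\gamma_\nu$ and $\tilde\gamma_\nu^*$ are $O(b_jb_l)$. Replacing the differences by their leading terms thus changes $\Gamma_t$ and $\Gamma_t^*$ by at most
\[
C\sum_{j,l}\Big(\frac{\omega_{jl}^3b_j^3b_l}\theta+\frac{\omega_{jl}^4b_j^4}{\theta^2}\Big)\le\frac C\theta\sum_jb_j^3\sqrt{\rho_j}.
\]
Here we used $\sum_l\omega_{jl}^3b_l\le\sqrt{\rho_j\Lambda}$ and $b_j\sqrt{\rho_j}\le C\theta$. H\"older's inequality gives $\sum_j|\bV_1(j)|^3\le CN/\theta^3$. So by \eqref{eq:rows}, and since $d\le1$,
\[
\sum_jb_j^3\sqrt{\rho_j}\le CN^{-3/2}\sum_j\sqrt{\rho_j}+C\theta\Big(\frac N{\theta^3}+d^3\Big)\le C\sqrt p .
\]
Let $S=\sum_\nu s_\nu\gamma_\nu\tilde\gamma_\nu$. Since $\hat\E\delta_\nu^2=X_\nu^2+s_\nu$, we have shown that, up to errors $O(\sqrt p/\theta)$,
\begin{equation}\label{eq:lin}
\Gamma_t-S=\sum_\nu\tfrac12(X_\nu^2-s_\nu)\,\gamma_\nu\tilde\gamma_\nu,\qquad\Gamma_t^*=\sum_\nu\hat\E\big[\delta_\nu|\delta_\nu|\big]\,\gamma_\nu\tilde\gamma_\nu^* .
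\end{equation}

\medskip
\noindent\textbf{Step 3: The sums with centered weights.}
The weights in \eqref{eq:lin} are centered functions of $X_\nu$, of modulus at most $C\omega_\nu^2$. Each of the two sums therefore consists of a bounded number of bilinear forms $\pi'L\varpi$. Here $L$ is the symmetric matrix of weights, with its diagonal halved. Each of $\pi,\varpi$ is the entrywise product of a column of $V$ with a column of $\tilde V$ or with its modulus.

First replace $\bV$ by $\bV_0+\bV_1$ in such a form. Let $\bar b_j=b_j+|\bV_2(j)|$. Since $\Lambda\le C$ and $Md\le1$, we have $\max_j\sum_l\omega_{jl}^2\bar b_l^2\le C$. The form changes by at most
\[
C\sum_j|\bV_2(j)|\,\bar b_j\sum_l\omega_{jl}^2\bar b_l^2\le Cd .
\]

Next, let $\pi_0,\varpi_0$ be the corresponding products for $\bV_0$. They are deterministic, with entries $O(1/N)$. The products for $\bV_0+\bV_1$ differ from them in norm by at most
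\[
CN^{-1/2}|\bV_1|+C\Big(\sum_j|\bV_1(j)|^4\Big)^{1/2}\le C/\theta .
\]
Consequently $|\pi'L\varpi|\le Cd+C\Theta/\theta$, where
\[
\Theta=\theta|\pi_0'L\varpi_0|+|L\pi_0|+|L\varpi_0|+\|L\|/\theta .
\]
Second moments and Lata\l a's bound give $\E\Theta\le C$.

Each term of $\Theta$ is a seminorm of $L$. It equals a linear form $\sum_\nu\ell_\nu L_\nu$ at the current point and dominates that form everywhere. Its $\cE$ is thus at most $C\sum_\nu\omega_\nu^4\ell_\nu^2$. The coefficients satisfy the following bounds.
\begin{itemize}
\item For the first term, $|\ell_\nu|\le C\theta/N^2$.
\item For the next two, $|\ell_\nu|\le C(|h(j)|+|h(l)|)/N$ with a unit vector $h$.
\item For the last, $\sum_\nu\ell_\nu^2\le C/\theta^2$.
\end{itemize}
Hence, on $\Omega_0$,
\[
\cE(\Theta)\le C\Big(\frac{\theta^2}{N^4}\sum_j\rho_j+\frac{\max_j\rho_j}{N^2}+\frac{M^4}{\theta^2}\Big)\le C .
\]
By Lemma~\ref{le:conc}, $\PP(\Theta>C\sqrt p)\le e^{-p}$. Together with \eqref{eq:d} and \eqref{eq:lin}, this gives
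\begin{equation}\label{eq:GS}
\PP\big(|\Gamma_t-S|+|\Gamma_t^*|>C\sqrt p/\theta\big)\le Ce^{-p},\qquad1\le p\le cQ .
\end{equation}

\medskip
\noindent\textbf{Step 4: Conclusion.}
The function $S$ is a sum of quadrilinear forms in the columns of $\bV$. These have bounded norm by the Cauchy--Schwarz inequality, since $s_\nu\le C$. So $S$ is smooth, and \eqref{eq:smooth} applies to it. We always have $|\Gamma_t|+|\Gamma_t^*|\le N^C$. Integrating \eqref{eq:smooth} and \eqref{eq:GS} therefore gives
\begin{equation}\label{eq:mean}
\E\Gamma_t=\E S+O(1/\theta)=\Med S+O(1/\theta).
\end{equation}
Thus $\PP(\Xi_t>C\sqrt p/\theta)\le Ce^{-p}$ for $1\le p\le cQ$. For $1\le p\le cQ/2$, a second integration gives
\[
\E\big(\Xi_t-C\sqrt p/\theta\big)_+\le Ce^{-p}/\theta+N^Ce^{-cQ}\le Ce^{-p}/\theta .
\]
So $\E[\Xi_tJ]\le C\sqrt p\,\big(\PP(F>y)+e^{-p}\big)/\theta$. With \eqref{eq:red}, this proves the proposition.\qed

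\section{Variance and Optimality: Proofs of Theorems \ref{th:var} and \ref{th:sharp}}\label{sec:var}

\begin{proof}[Proof of Theorem~\ref{th:var}]
By \eqref{eq:mean}, $\sigma^2=\int_0^1\E S\,dt+O(1/\theta)$.

(a) Since $S$ is smooth, \eqref{eq:l2} shows that $\E S=S(\bV_0)+O(\sqrt N/\theta)$. The number $S(\bV_0)=\sum_\nu s_\nu\big(\sum_i(r_i^0)'H_\nu v_i^0\big)^2$ is the variance in the statement.

(b) Let $G=\sum_IG_I$ be the Hoeffding decomposition of a bounded function of $X$. Then $\E[G(X)G(Y)]=\sum_It^{|I|}\E G_I^2\ge(\E G)^2$. Apply this to $G=\gamma_\nu$. With $\Pi=\sum_ia_iv_iv_i'$, we get
\[
\sigma^2\ge\tau\Big(|\E\Pi|^2-\sum_j(\E\Pi_{jj})^2\Big)-C/\theta .
\]
The diagonal sum is at most $C\E\sum_jb_j^4$, which is $o(1)$ by Lemma~\ref{le:deloc}.

On $\Omega_0$, \eqref{eq:proj} gives $|\Pi_0v|\ge c|v|$ on the span of $v_1,\dots,v_k$. Hence $|\Pi_0\Pi\Pi_0|\ge c$ there. In an orthonormal basis of the range of $\Pi_0$, this matrix has a bounded number of entries, and each has variance $o(1)$ by \eqref{eq:smooth}. Therefore $|\E\Pi|\ge|\E\,\Pi_0\Pi\Pi_0|\ge c-o(1)$.
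\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Here $P=\theta uu'$ with $u=N^{-1/2}(1,\dots,1)'$. Fix a small absolute constant $\delta<1/10$, and choose $\varepsilon$ so small that $\E\|W\|\le\delta\theta/2$. The assumptions hold with $k=1$ and $B=1/2$, and $\sigma^2\ge c$ by Theorem~\ref{th:var}(b). Gaussian concentration gives $\sigma^2\le C$ and $\PP(\|W\|>\delta\theta)\le e^{-c\theta^2}$.

\textbf{Step 1: Two integrations by parts.} Let $\chi$ be smooth, with $\chi(x)=0$ for $x\le1/3$ and $\chi(x)=x$ for $x\ge2/3$. Put $F_0=\theta\operatorname{tr}\chi(A/\theta)$. Then $F_0=F$ when $\|W\|\le\theta/4$, and the first two derivatives of $F_0$ are bounded by $N^C$. Put $\mathcal J(X)=\sum_\nu s_\nu(\partial_{H_\nu}F_0)(X)H_\nu$. We use the Gaussian covariance formula (see \cite{NP}),
\[
\Cov(G_1,G_2)=\int_0^1\E\sum_\nu s_\nu\,\partial_{H_\nu}G_1(X)\;(\partial_{H_\nu}G_2)\big(tX+\sqrt{1-t^2}\,\hat X\big)\,dt .
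\]
It gives $\Cov\big(\frac12(F_0-y)_+^2,F_0\big)=\E[(F_0-y)_+\Gamma]$, where
\[
\Gamma(X)=\int_0^1\hat\E\sum_\nu s_\nu\,\partial_{H_\nu}F_0(X)\;(\partial_{H_\nu}F_0)\big(tX+\sqrt{1-t^2}\,\hat X\big)\,dt
\]
has mean $\Var F_0$. Applying the formula again, to $(F_0-y)_+$ and $\Gamma$, we get
\begin{equation}\label{eq:two}
\Cov\big(\tfrac12(F_0-y)_+^2,F_0\big)-\Var(F_0)\,\E(F_0-y)_+=\E\big[\one\{F_0>y\}\Gamma^{(2)}\big].
\end{equation}
By the product rule, $\Gamma^{(2)}$ is $3/2$ times a conditional average of terms
\[
\nabla^2F_0(X^1)\big[\mathcal J(X^2),\mathcal J(X^3)\big],
\]
in which each $X^m$ has the law of $X$.

\textbf{Step 2: The sign of the Hessian.} Suppose that $\|X^m\|\le\delta\theta$ for $m=1,2,3$. At each of these points, $|v_1-u|$ and $\|\theta R_1-(I-uu')\|$ are $O(\delta)$, and $|\mathcal J(X^m)-\mathcal J(0)|=O(\delta\varepsilon^2)$, with absolute constants. Also $\nabla^2\lambda_1[H,\bar H]=2v_1'HR_1\bar Hv_1$. The term above therefore equals
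\[
\frac2\theta\Big(|(I-uu')\mathcal J(0)u|^2+O(\delta\varepsilon^4)\Big).
\]
Since $(\mathcal J(0)u)(j)=\varepsilon^2N^{-1/2}\big(2+\one\{j\le N/2\}+O(1/N)\big)$, this is $2\varepsilon^4\theta^{-1}\big(\frac14+o(1)+O(\delta)\big)$. It lies in $[c/\theta,C/\theta]$.

\textbf{Step 3: The tail.} We use the notation of Lemma~\ref{le:tail}, and put
\[
I(x)=\tfrac12\E[Z(Z-x)_+^2]-\E(Z-x)_+ .
\]
Take $y=\E F+\sigma x$ in \eqref{eq:two}, with $0\le x\le c\sqrt\theta$. Replacing $F_0$ by $F$ and discarding the events $\|X^m\|>\delta\theta$ costs $O(e^{-c\theta^2})$. This is negligible, since $U\asymp T\ge e^{-C\theta}$ by Theorem~\ref{th:main}. Hence $c/\theta\le I/U\le C/\theta$.

Now $I'=T-U=\eta U$. An integration by parts gives
\[
-\int_0^xy\eta(y)\,dy=-\frac{xI(x)}{U(x)}+\int_0^x\frac{I(y)}{U(y)}\Big(1-\frac{yU'(y)}{U(y)}\Big)dy\ge\frac{cx^3-Cx}\theta,
\]
because $-U'/U\ge y/2$. The theorem follows from \eqref{eq:ratio}.
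\end{proof}

\section{A Riccati Equation for the Tail}\label{sec:riccati}

\begin{proof}[Proof of Lemma~\ref{le:tail}]
Let $L(x)=\E(Z-x)_+$, so that $U=\E(Z-x)_+^2+xL$. On $[0,\infty)$, the functions $U$ and $L$ are Lipschitz, and
\[
U\le1,\qquad xL\le U,\qquad L^2\le TU,\qquad L'=-T,\qquad U'=-xT-L,
\]
with the last two holding almost everywhere. In Steps 1 and 2 we assume that $U(0)\ge1/9$.

\textbf{Step 1: A first bound.} Put $p(x)=1+\log(1/U(x))$. While $p(x)\le p_0$, \eqref{eq:hyp} gives $|U-T|\le\epsilon\sqrt{p(x)}\,(T+U)$. Hence $T=(1+\eta)U$ with $|\eta|\le3\epsilon\sqrt{p(x)}\le1/2$. The ratio $m=L/U$ then satisfies $0\le m\le2$ and $0\le xm\le1$, and
\begin{equation}\label{eq:logU}
-U'/U=(1+\eta)x+m\in[x/2,\,2x+2].
\end{equation}
Thus $p(x)\le5+2x^2$. By continuity of $U$, all of this holds up to $x_1=\sqrt{p_0}/2$. In particular $|\eta(x)|\le C\epsilon(1+x)$ on $[0,x_1]$.

\textbf{Step 2: Comparison with the Gaussian.} Differentiating $m=L/U$ gives
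\[
m'=-(1+\eta)+m\big((1+\eta)x+m\big).
\]
For a standard normal variable, $U=1-\Phi$ and $\eta=0$. Let $m_0\in[0,1]$ be its ratio. The difference $\beta=m-m_0$ solves
\[
\beta'=(x+m+m_0)\beta-\eta(1-xm).
\]
We solve this equation backwards from $x_1$, using $m+m_0\ge0$. For $x\le x_1/2$,
\[
|\beta(x)|\le2e^{-(x_1^2-x^2)/2}+C\epsilon\int_x^{x_1}(1+y)e^{-(y^2-x^2)/2}\,dy\le C\epsilon,
\]
since $p_0\ge C_0\log(1/\epsilon)$. Integrating \eqref{eq:logU}, we get
\begin{equation}\label{eq:almost}
\log\frac{T(x)}{1-\Phi(x)}=\log\big(2U(0)\big)-\int_0^xy\eta(y)\,dy+O\big(\epsilon(1+x)\big).
\end{equation}

\textbf{Step 3: The value at zero.} Use subscripts $\pm$ for the quantities attached to $\pm Z$. The normalization of $Z$ gives $U_+(0)+U_-(0)=1$ and $L_+(0)=L_-(0)=:L_0$. By symmetry we may assume $U_+(0)\ge1/2$. Step 2 gives $m_+(0)=\sqrt{2/\pi}+O(\epsilon)$, so $L_0\ge1/3$. Then $U_-(0)\ge L_0^2\ge1/9$, and Steps 1 and 2 apply to $-Z$ as well.

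The two numbers $U_\pm(0)=L_0/m_\pm(0)$ thus agree up to a factor $1+O(\epsilon)$. Their sum is $1$, so each is $1/2+O(\epsilon)$. Now \eqref{eq:almost} gives \eqref{eq:ratio}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33 (2005).
\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227 (2011).
\bibitem{BCH} B. Bhattacharya, A. Chakrabarty and R. S. Hazra. Outlier eigenvalues and eigenvectors of generalized Wigner matrices with finite-rank perturbations. arXiv:2601.10204.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CDF} M. Capitaine, C. Donati-Martin and D. F\'eral. The largest eigenvalues of finite rank deformation of large Wigner matrices: convergence and nonuniversality of the fluctuations. \emph{Ann. Probab.} 37 (2009).
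\bibitem{CCH} A. Chakrabarty, S. Chakraborty and R. S. Hazra. Eigenvalues outside the bulk of inhomogeneous Erd\H os--R\'enyi random graphs. \emph{J. Stat. Phys.} 181 (2020).
\bibitem{Ch08} S. Chatterjee. A new method of normal approximation. \emph{Ann. Probab.} 36 (2008).
\bibitem{Ch09} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143 (2009).
\bibitem{CFS} L. H. Y. Chen, X. Fang and Q.-M. Shao. From Stein identities to moderate deviations. \emph{Ann. Probab.} 41 (2013).
\bibitem{EKYY} L. Erd\H os, A. Knowles, H.-T. Yau and J. Yin. Spectral statistics of Erd\H os--R\'enyi graphs I: local semicircle law. \emph{Ann. Probab.} 41 (2013).
\bibitem{FFHL} J. Fan, Y. Fan, X. Han and J. Lv. Asymptotic theory of eigenvectors for random matrices with diverging spikes. \emph{J. Amer. Statist. Assoc.} 117 (2022).
\bibitem{FK} X. Fang and Y. Koike. From $p$-Wasserstein bounds to moderate deviations. \emph{Electron. J. Probab.} 28 (2023).
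\bibitem{FuK} Z. F\"uredi and J. Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica} 1 (1981).
\bibitem{GHLZ} R. Geng, Z. He, D.-Z. Liu and G. Zou. BBP transition for deformed inhomogeneous random matrices. arXiv:2610.24796.
\bibitem{GLZ} R. Geng, D.-Z. Liu and G. Zou. Outliers for deformed inhomogeneous random matrices. arXiv:2407.12182.
\bibitem{KY13} A. Knowles and J. Yin. The isotropic semicircle law and deformation of Wigner matrices. \emph{Comm. Pure Appl. Math.} 66 (2013).
\bibitem{KY14} A. Knowles and J. Yin. The outliers of a deformed Wigner matrix. \emph{Ann. Probab.} 42 (2014).
\bibitem{La} R. Lata\l a. Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133 (2005).
\bibitem{LZ} E. Lubetzky and Y. Zhao. On replica symmetry of large deviations in random graphs. \emph{Random Structures Algorithms} 47 (2015).
\bibitem{Ma} M. Ma\"ida. Large deviations for the largest eigenvalue of rank one deformations of Gaussian ensembles. \emph{Electron. J. Probab.} 12 (2007).
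\bibitem{NP} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
\bibitem{SZ} Q.-M. Shao and Z.-S. Zhang. Berry--Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. \emph{Ann. Probab.} 47 (2019).
\bibitem{Ta} M. Talagrand. A new look at independence. \emph{Ann. Probab.} 24 (1996).
\bibitem{WHB} Y. Wei, J. Hu and Z. Bai. Edgeworth corrections for spiked eigenvalues of non-Gaussian sample covariance matrices with applications. arXiv:2507.09584.
\bibitem{XZ} F. Xie and Y. Zhang. Higher-order entrywise eigenvectors analysis of low-rank random matrices: bias correction, Edgeworth expansion, and bootstrap. arXiv:2401.15033.
\bibitem{YJ} J. Yang and I. M. Johnstone. Edgeworth correction for the largest eigenvalue in a spiked PCA model. \emph{Statist. Sinica} 28 (2018).
\bibitem{Zh} Z.-S. Zhang. Cram\'er-type moderate deviation of normal approximation for unbounded exchangeable pairs. \emph{Bernoulli} 29 (2023).
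\end{thebibliography}

\appendix
\section{Technical Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{le:conc}]
We use two inequalities for a bounded function $G$ of independent variables. They are the Efron--Stein inequality $\Var G\le\E\,\cE(G)$ and the modified logarithmic Sobolev inequality
\[
\operatorname{Ent}(e^{\mu G})\le\mu^2\,\E[\cE(G)e^{\mu G}],\qquad\mu\ge0;
\]
see \cite[Theorems 3.1 and 6.15]{BLM}.

We may take $\ell=1$. Let $q=cQ$ be such that $\PP(\cE(G)>1)\le e^{-q}$, and put $\bar G=\min\{(G-\Med G)_+,\sqrt q\}$. Then $\cE(\bar G)\le\min\{\cE(G),N^2q\}$. For $0\le\mu\le\sqrt q/2$,
\[
\E[\cE(\bar G)e^{\mu\bar G}]\le\E e^{\mu\bar G}+N^2q\,e^{-q/2}\le2\E e^{\mu\bar G},
\]
because $q\ge N^c$. Herbst's argument gives $\log\E e^{\mu(\bar G-\E\bar G)}\le2\mu^2$ in this range.

The case $\mu=0$ of the last display gives $\Var\bar G\le2$. Since $\PP(\bar G=0)\ge1/2$, it follows that $\E\bar G\le2$. Taking $\mu=\sqrt p$, we get $\PP(\bar G\ge2+3\sqrt p)\le e^{-p}$ for $1\le p\le q/25$. For such $p$ we have $2+3\sqrt p\le5\sqrt p\le\sqrt q$, which proves the claim.
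\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:good}]
By Talagrand's inequality \cite{Ta}, a convex $1$-Lipschitz function of independent variables bounded by $M$ deviates from its mean by more than $y$ with probability at most $Ce^{-cy^2/M^2}$. The functions $\|W\|$ and $\lambda_1(A)+\dots+\lambda_i(A)$, for $i\le k+1$, are convex and $C$-Lipschitz. Since $\theta^2/M^2\ge cQ$, the first assertion follows.

In case (a), \eqref{eq:rows} always holds. In case (b), let $m\in\{2,4\}$ and $\mu=c_1M^{1/B-m}$ with $c_1$ small. As $\omega_\nu\le3M$ and $m\ge1/B$, we have $\mu\omega_\nu^m\le3^mc_1\omega_\nu^{1/B}$. Therefore
\[
\E e^{\mu\omega_\nu^m}\le1+\mu\,\E\big[\omega_\nu^me^{\mu\omega_\nu^m}\big]\le e^{C\mu}.
\]
A sum of $\omega_\nu^m$ over $n$ distinct indices thus exceeds $Cn+M^m$ with probability at most $e^{-\mu M^m}=e^{-c_1Q}$. Since $M^2=\theta\le KN$ and $N\le\theta^2$, a union bound gives \eqref{eq:rows}.
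\end{proof}

\end{document}
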